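# Uncertainty Amplification in Offline Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** The theory of pessimistic offline reinforcement learning (RL) penalizes the uncertainty of one Bellman backup. The SCORE algorithm of Deng et al. penalizes the disagreement of independently bootstrapped critics, which also contains the future uncertainty of the policy being learned. We determine the cost of this difference. The usual suboptimality bound holds with the discount factor $\gamma$ replaced by an explicit factor $\rho>\gamma$, and every coefficient of the new bound is optimal. For an ideal ensemble and $N$ samples, the worst-case rate passes from $N^{-1/2}$ through a continuum of slower powers to no convergence at all. The last behavior occurs with SCORE's published ensemble size and penalty coefficients. We then prove that, when the data cover every state, annealed behavior cloning restores the square-root rate for any $\rho$ if it stops at the noise level. When $\rho>1$, annealing to zero and keeping the weight constant both fail.

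## 1 Introduction

Offline RL seeks a good policy using only a fixed dataset. Its main difficulty is that a greedy agent favors actions that were overestimated by chance. Pessimism removes this false correlation by subtracting an uncertainty penalty from each backup. The remaining suboptimality depends only on the uncertainty along an optimal policy [2], [3].

SCORE [1] implements the principle with an ensemble. Each critic is trained toward its own target network, and the standard deviation of the ensemble is subtracted from every target. Deng et al. stress that this standard deviation reflects long-term effects. Their convergence theorem, however, assumes an oracle built on a fixed one-step quantifier. The theorem also gives no role to their annealed behavior cloning (BC) regularizer, since its bound is best when the regularizer is dropped immediately.

In this paper, we ask what happens when long-term uncertainty is charged at every step. A sufficiently large penalty still removes false correlation. It also makes the agent pay repeatedly for uncertainty that lies ahead, so a larger uncertainty now can look better than a smaller one later. Along a trajectory, these exchanges compound geometrically.

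We compute the exact amplification factor, characterize the hyperparameters for which any single-policy guarantee survives, and derive the resulting statistical rates. We then show that annealed BC prevents the amplification, and we determine the order of the weight at which annealing must stop. To our knowledge, earlier analyses of such ensembles either evaluate a fixed policy [7] or replace the disagreement by a one-step quantity [1], [6].

## 2 Preliminaries

This section sets up the problem, describes the ensemble, and recalls the guarantee that serves as our benchmark.

### 2.1 The Offline RL Problem

Consider a finite MDP with rewards $r\in[-1,1]$, discount factor $\gamma\in(0,1)$ and initial state $s_0$. Put $H=(1-\gamma)^{-1}$. Action sets may depend on the state. The kernel $P$ may be substochastic, and missing mass ends the episode. We write
$$\pi F(s)=\sum_a\pi(a|s)F(s,a),\qquad PV(s,a)=\sum_{s'}P(s'|s,a)V(s').$$
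Inequalities between functions are pointwise.

Fix a deterministic optimal policy $\pi^*$, and let $\mathrm{SubOpt}(\pi)=V^*(s_0)-V^\pi(s_0)$. Let $\pi_0$ be the behavior policy and $K^\pi(s)=\mathrm{KL}(\pi(\cdot|s)\,\|\,\pi_0(\cdot|s))$. For a BC weight $\lambda\ge0$, the regularized values satisfy
$$V^\pi_\lambda=\pi Q^\pi_\lambda-\lambda K^\pi,\qquad Q^\pi_\lambda=r+\gamma PV^\pi_\lambda .$$
The KL term is omitted when $\lambda=0$.

### 2.2 Ensembles with Independent Targets

For $x\in\mathbb R^M$, $M\ge2$, let $\|x\|^2=\frac1M\sum_i x_i^2$. Given critics $Q_1,\dots,Q_M$ with mean $\bar Q$, put $D=(Q_i-\bar Q)_{i\le M}$ and $u=\|D\|$. We model SCORE's trained critics for a policy $\pi$ by
$$Q_i=\hat r+\xi_i+\gamma\hat P(\pi Q_i-\lambda K^\pi)-\beta u. \tag{1}$$
Here $\beta\ge0$, the kernel $\hat P$ is substochastic, and $\sum_i\xi_i=0$.

Equation (1) describes an empirical model with perturbed rewards, as in [8]. Arbitrary critics, including neural networks, can also be written in this form: take $\hat P=P$ and absorb their Bellman residuals into $\hat r$ and $\xi$. Our upper bounds allow $(\hat r,\hat P,\xi)$ to depend on the policy.

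Equation (1) splits into
$$D=\xi+\gamma\hat P\pi D,\qquad \bar Q=\hat r-\beta u+\gamma\hat P(\pi\bar Q-\lambda K^\pi). \tag{2}$$
We call $U=\|\xi\|$ the *one-step uncertainty* and $u$ the *long-term uncertainty*.

The actor ranks actions by the score $L=\bar Q-\psi(D)$, where $\psi\ge0$ is convex and positively homogeneous on centered vectors. Let $\kappa$ and $\bar\kappa$ be its minimum and maximum over centered unit vectors. SCORE uses $L=\min_iQ_i$, for which $\kappa=(M-1)^{-1/2}$ and $\bar\kappa=(M-1)^{1/2}$.

An ensemble is *ideal* if $\psi=\kappa\|\cdot\|$ and the vectors $\xi(s,a)$ are pairwise orthogonal. Orthogonality is the large-$M$ limit of independent Gaussian perturbations. The model is *exact* if $(\hat r,\hat P)=(r,P)$.

**Definition 2.1 (Fixed Point).** A policy $\pi$ is a fixed point if its critics at $\lambda=0$ satisfy $\pi L(s)=\max_aL(s,a)$ for all $s$.

For given $(\hat r,\hat P,\xi)$, the score is continuous in $\pi$, so a fixed point exists by Kakutani's theorem.

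### 2.3 Pessimism

We grant the ensemble the property that the standard theory requires.

**Assumption 2.2 (Calibration).** There is $c\ge0$ such that
$$|\hat r-r+\gamma(\hat P-P)V|\le cU\qquad\text{whenever }\|V\|_\infty\le2H.$$

Under this assumption, the usual argument [2], [3] shows that planning with the one-step penalty $cU$ gives
$$\mathrm{SubOpt}\le 2c\sum_{t\ge0}\gamma^t\,\hat{\mathbb E}_{\pi^*}[U(s_t,a_t)]. \tag{3}$$
The expectation $\hat{\mathbb E}$ uses $\hat P$, and terms after termination are zero. When $\hat P=P$, this is the pessimistic error $\varepsilon_{\rm Pess}$ of [1].

## 3 Uncertainty Amplification in Offline RL

Section 3.1 illustrates the mechanism and Section 3.2 quantifies it. Section 3.3 gives the statistical rates and analyzes annealing. All proofs are in Appendix A.

### 3.1 A Motivating Example

A vehicle can stay on a perfectly mapped ring road at no cost. It can also take a poorly mapped exit, with cost $g$ and one-step uncertainty $w$. Suppose the model is exact and $\psi=0$.

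If the current policy exits, exiting scores $-g-\beta w$. Staying for one more step scores $-\gamma g-2\gamma\beta w$, because the exit's uncertainty is charged both now and at the exit. Exiting is therefore a fixed point whenever
$$(1-\gamma)g\le(2\gamma-1)\beta w.$$
For $\gamma>1/2$, the vehicle takes the exit because it is uncertain, and a stronger penalty reinforces that choice.

### 3.2 The Amplification Factor

Define $G=\sum_{t\ge0}(\gamma\hat P\pi)^t$ and $B=c+\beta+\bar\kappa$. The first lemma shows that the penalty removes overestimation, however the perturbations are correlated.

**Lemma 3.1 (Pessimism with a Margin).** Under Assumption 2.2, if $\beta\ge2c$ and $\|V_\lambda^\pi\|_\infty\le2H$, then
$$(\beta+\kappa-c)\,u\ \le\ Q^\pi_\lambda-L\ \le\ B\,G^2U .$$

The right side depends on the learned policy through $G$. The next theorem says exactly when this dependence can be removed.

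**Theorem 3.2 (Exact Amplification).** Let $c>0$ and consider instances satisfying Assumption 2.2. For $\beta\ge2c$, put
$$\rho=\gamma\Big(1+\frac{\beta}{\beta+\kappa-c}\Big).$$

(i) If $\beta\ge2c$ and $\rho<1$, every fixed point satisfies
$$\mathrm{SubOpt}(\pi)\le B\sum_{t\ge0}\rho^t\,\hat{\mathbb E}_{\pi^*}[U(s_t,a_t)]. \tag{4}$$

(ii) No coefficient in (4) can be lowered. Let $\beta\ge2c$, $T\ge0$, $\tau\in(0,1)$ and $0<h\le(B\rho^T)^{-1}$. There is an instance with $T+1$ states in which $\pi^*$ meets one-step uncertainty $h$ at time $T$ and none at other times, and whose unique fixed point has suboptimality $\tau^{T+1}B\rho^Th$.

(iii) If the condition in (i) fails, there is a two-state instance in which $U=0$ along $\pi^*$ and some fixed point has suboptimality $1$.

The condition in (i) forces $B>2c+\gamma H\beta\ge2cH$. Thus every choice of hyperparameters either has no guarantee of the form (3), or loses at least a factor $H$ against it in the worst case. Penalizing only in the actor ($\beta=0$) falls under (iii).

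### 3.3 Theoretical Results

**Statistical Rates.** Fix $\gamma$, $\beta>0$ and $\kappa\ge0$, and write
$$b=\beta+\kappa,\qquad \rho_0=\gamma(1+\beta/b),\qquad \ell=\log^2N.$$
Draw $N$ independent transitions whose state-action pairs have law $\mu$, and let $n(s,a)$ be the counts. Use the empirical model, set to zero on unvisited pairs, and an ideal ensemble with $U=\ell/\sqrt{n\vee1}$.

Let $\mathcal C_N$ contain all problems with at most $\ell$ states and $\ell$ actions that satisfy the single-policy coverage condition
$$\sum_t\gamma^t\Pr\nolimits_{\pi^*}(s_t=s,a_t=a)\le\ell\,\mu(s,a).$$
One-step pessimism achieves $N^{-1/2+o(1)}$ on this class [4], [5].

**Theorem 3.3 (Three Regimes).** For any rule that selects a fixed point, the worst expected suboptimality over $\mathcal C_N$ is as follows.

| Amplification factor | Worst-case suboptimality |
|---|---|
| $\rho_0\le\sqrt\gamma$ | $N^{-1/2+o(1)}$ |
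| $\sqrt\gamma<\rho_0\le1$ | $N^{-\log\rho_0/\log\gamma+o(1)}$ |
| $\rho_0>1$ | $\Theta(1)$ |

The lower bounds use deterministic MDPs with $O(\log N)$ states, two actions and a bounded coverage constant. In them, $\mu$ is the discounted occupancy of a behavior policy.

In the last regime, a dataset exponentially large in the number of states can be insufficient. For $\gamma=0.99$, a polynomial rate requires $\kappa>98\beta$.

**The Published Configuration.** SCORE uses $M=5$ and $\beta\in\{0.1,0.2,0.5\}$. With the customary $\gamma=0.99$, amplification occurs even when the perturbations are independent and random.

**Theorem 3.4 (Five Gaussian Critics).** Let $M=5$, $\gamma=0.99$, $\beta\ge0.1$ and $L=\min_iQ_i$. Let the model be exact. Obtain each $\xi(s,a)$ by centering five independent $\mathcal N(0,\sigma(s,a)^2)$ variables, independently across pairs.

For every sufficiently small $h>0$, there is an instance with $O(\log\frac1h\log\log\frac1h)$ states and $\sigma\le h$ along $\pi^*$ such that, with probability at least $0.99$, the fixed point is unique and has suboptimality $1/2$.

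**Annealed Behavior Cloning.** We now maximize the Theo-SCORE objective of [1] exactly at each iteration. Starting from $\pi_0$, let $L_k$ be the score given by (1) for $(\pi_k,\lambda_k)$, and set
$$\pi_{k+1}(a|s)\propto\pi_0(a|s)\exp\big(L_k(s,a)/\lambda_k\big). \tag{5}$$

**Assumption 3.5 (Coverage at Every State).** At every iteration, Assumption 2.2 holds and $\pi_0(U^2)\le\varepsilon^2$. Moreover, from every starting state,
$$\mathbb E_{\pi^*}\sum_t\gamma^tK^{\pi^*}(s_t)\le\zeta.$$

For example, suppose $U=\sigma/\sqrt{n\vee1}$, the policy $\pi_0$ is the empirical one, and each state has at least $n_{\min}$ samples. Then one may take $\varepsilon=\sigma\sqrt{|\mathcal A|/n_{\min}}$. Rare actions may remain highly uncertain.

**Theorem 3.6 (Annealing to a Floor).** Suppose Assumption 3.5 holds and $\beta\ge2c$. Let $\lambda_k=\max\{2H\alpha^k,\lambda_{\min}\}$, where
$$1-\frac1{2H(\zeta+1)}\le\alpha<1,\qquad 2BH^4e^{(\zeta+1)/2}\varepsilon\le\lambda_{\min}\le2H.$$
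Then, whatever the amplification factor,
$$\mathrm{SubOpt}(\pi_k)\le(\zeta+1)\lambda_k\qquad\text{for all }k.$$

With the smallest permitted floor, the suboptimality falls geometrically to $O(\varepsilon)$. The constants do not depend on the number of states. When $\rho_0>1$, both ends of the schedule are necessary.

**Theorem 3.7 (Necessity of the Schedule).** Suppose $\rho_0>1$. There are constants $c_0,\zeta>0$, depending only on $(\gamma,\beta,\kappa)$, with the following property for all sufficiently small $\varepsilon$. Let $(\lambda_k)$ be positive and nonincreasing, with limit $\lambda_\infty$. Each statement below holds on some instance that has an exact model and an ideal ensemble and satisfies Assumption 3.5.

(a) If $\lambda_0\le c_0/\log(1/\varepsilon)$, then $\mathrm{SubOpt}(\pi_k)\ge c_0$ for all $k\ge1$.

(b) If $\lambda_\infty<c_0\varepsilon$, then $\mathrm{SubOpt}(\pi_k)\ge c_0$ for all large $k$.

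(c) $\mathrm{SubOpt}(\pi_k)\ge c_0\min\{1,\lambda_\infty\}$ for all $k$.

A schedule with limiting error $O(\varepsilon)$ must therefore start above $c_0/\log(1/\varepsilon)$ and end at $\Theta(\varepsilon)$. Every constant weight loses $\Omega(1/\log(1/\varepsilon))$. Lowering the floor of Theorem 3.6 by a sufficiently large constant factor raises the worst-case error from $O(\varepsilon)$ to $\Omega(1)$.

## 4 Related Work

Guarantees of the form (3) are due to Jin et al. [2] and Buckman et al. [3]. The latter distinguish Bellman uncertainty from value uncertainty and place the former in the backup. Rashidinejad et al. [4] and Li et al. [5] establish tabular rates under single-policy coverage. VIPeR [9] gives guarantees for perturbed ensembles whose members share a pessimistic continuation value, so that disagreement is generated anew at each step.

The closest works on independent targets are SCORE [1], PBRL [6] and MSG [7]. The analysis of PBRL relates disagreement to the one-step bonus of linear MDPs. MSG shows that independent targets accumulate uncertainty along trajectories, the counterpart of the first identity in (2), but its theorem concerns a fixed policy. We analyze policy improvement and give matching bounds. Our results do not contradict the theorem of [1]. They show that the implemented penalty cannot be identified with its oracle.

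The mechanism has precedents in economics. Loewenstein [10] explains through anticipation why people bring unpleasant events forward. Kőszegi [11] shows that anticipatory utility produces self-fulfilling equilibria. Kleinberg et al. [12] prove exponential losses for time-inconsistent agents on graphs, and our geometric ladders are in that spirit. Here the inconsistency comes from an estimator, and we determine its statistical cost.

Guo et al. [14] use a decreasing BC weight as a continuation method, and van der Laan and Kallus [15] anneal the temperature in soft fitted Q-iteration. Our proof of Theorem 3.6 uses standard regularized policy improvement [13]. It adds an invariant on $\pi_k/\pi_0$ that keeps the learned policy's uncertainty below the BC weight.

## 5 Conclusion

Charging long-term uncertainty at every step replaces $\gamma$ by $\rho$ in the pessimism bound, and the bound disappears when $\rho\ge1$. Under coverage at every state, annealed BC repairs this, provided its weight stops at the noise level.

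These are worst-case statements about trained critics, and they are compatible with good benchmark performance. The annealing results concern the exact KL update (5), and we do not claim that the factor $H^4$ is optimal. Proximal updates and the Euclidean BC loss used in practice remain open.

## References

[1] Z. Deng, Z. Fu, L. Wang, Z. Yang, C. Bai, T. Zhou, Z. Wang, and J. Jiang, "False correlation reduction for offline reinforcement learning," arXiv:2110.12468.

[2] Y. Jin, Z. Yang, and Z. Wang, "Is pessimism provably efficient for offline RL?" ICML, 2021.

[3] J. Buckman, C. Gelada, and M. G. Bellemare, "The importance of pessimism in fixed-dataset policy optimization," ICLR, 2021.

[4] P. Rashidinejad, B. Zhu, C. Ma, J. Jiao, and S. Russell, "Bridging offline reinforcement learning and imitation learning: A tale of pessimism," NeurIPS, 2021.

[5] G. Li, L. Shi, Y. Chen, Y. Chi, and Y. Wei, "Settling the sample complexity of model-based offline reinforcement learning," *Annals of Statistics*, 2024.

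[6] C. Bai et al., "Pessimistic bootstrapping for uncertainty-driven offline reinforcement learning," ICLR, 2022.

[7] S. K. S. Ghasemipour, S. S. Gu, and O. Nachum, "Why so pessimistic? Estimating uncertainties for offline RL through ensembles, and why their independence matters," NeurIPS, 2022.

[8] I. Osband, J. Aslanides, and A. Cassirer, "Randomized prior functions for deep reinforcement learning," NeurIPS, 2018.

[9] T. Nguyen-Tang and R. Arora, "VIPeR: Provably efficient algorithm for offline RL with neural function approximation," ICLR, 2023.

[10] G. Loewenstein, "Anticipation and the valuation of delayed consumption," *Economic Journal*, vol. 97, 1987.

[11] B. Kőszegi, "Utility from anticipation and personal equilibrium," *Economic Theory*, vol. 44, 2010.

[12] J. Kleinberg, S. Oren, and M. Raghavan, "Planning problems for sophisticated agents with present bias," EC, 2016.

[13] M. Geist, B. Scherrer, and O. Pietquin, "A theory of regularized Markov decision processes," ICML, 2019.

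[14] Y. Guo et al., "Batch reinforcement learning through continuation method," ICLR, 2021.

[15] L. van der Laan and N. Kallus, "Soft fitted Q-iteration without Bellman completeness: Occupancy reweighting and temperature annealing," arXiv:2512.23927.

## Appendix A: Theoretical Analyses and Proofs

Several proofs use a *ladder* with states $s_0,\dots,s_T$. The action `stop` ends the episode. For $t<T$, the action `go` moves from $s_t$ to $s_{t+1}$. All rewards are zero except $r(s_0,\text{stop})=-g$. We let $\pi^*$ play `go` whenever it is available. Then $\mathrm{SubOpt}(\pi)=g\,\pi(\text{stop}|s_0)$. Write $w_t=U(s_t,\text{stop})$.

**Lemma A.1 (Double Charging).** Suppose the model is exact, the ensemble is ideal and $r\le0$. For any $\pi$ and $\lambda\ge0$, we have $\bar Q\le0$, and every terminating action has score $r-bU$. If $(s,a)$ leads surely to $s'$ and $a'$ is terminating at $s'$, then
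$$L(s,a)\le-\rho_0b\,\pi(a'|s')\,U(s',a').$$

Both lemmas are proved in Section A.6.

### A.1 Proof of Theorem 3.2

**(i)** Let $\Delta=V^*-\pi L$. Lemma 3.1 gives
$$\Delta\ge(V^*-V^\pi)+(\beta+\kappa-c)\,\pi u, \tag{6}$$
and both terms on the right are nonnegative.

The function $\Phi=\beta\|\cdot\|+\psi$ is sublinear. Hence (2) gives $\Phi(D)\le(\beta+\bar\kappa)U+\gamma\hat P\pi\Phi(D)$, and so
$$L=\hat r+\gamma\hat P\pi\bar Q-\Phi(D)\ \ge\ \hat r-(\beta+\bar\kappa)U+\gamma\hat P(\pi L-\beta\,\pi u).$$
Calibration gives $Q^*\le\hat r+\gamma\hat PV^*+cU$. Subtracting and using (6),
$$Q^*-L\le BU+\gamma\hat P(\Delta+\beta\,\pi u)\le BU+\rho\hat P\Delta.$$
Since $\pi$ is greedy,
$$\Delta\le\pi^*(Q^*-L)\le B\,\pi^*U+\rho\,\pi^*\hat P\Delta.$$
Iterating this inequality and applying (6) proves (4).

**(ii)** Let $e_-$ and $e_+$ be centered unit vectors attaining $\kappa$ and $\bar\kappa$. Take a ladder with $g=\tau(\tau\rho)^TBh$, and add a terminating action `go` at $s_T$. Let $\hat P=P$.

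At $(s_T,\text{go})$, set $\xi=he_+$ and $\hat r=-ch$. At $(s_t,\text{stop})$ with $t\ge1$, set $\xi=w_te_-$ and $\hat r=cw_t$, where
$$(\beta+\kappa-c)\,w_t=\tau(\tau\rho)^{T-t}Bh.$$
Elsewhere set $\xi=0$ and $\hat r=r$. Calibration holds.

Every stopping action scores $-\tau(\tau\rho)^{T-t}Bh$. Since $L(s_T,\text{go})=-Bh$, a fixed point stops at $s_T$. If it stops at $s_{t+1}$, then $D(s_t,\text{go})=\gamma w_{t+1}e_-$, and therefore
$$L(s_t,\text{go})=-\gamma(2\beta+\kappa-c)w_{t+1}=\rho L(s_{t+1},\text{stop})<L(s_t,\text{stop}).$$
By backward induction, the unique fixed point stops everywhere and loses $g$.

**(iii)** Suppose first that $\beta\ge2c$ and $\rho\ge1$. Take a ladder with $T=1$ and $g=1$, and add a self-loop `go` at $s_1$. Perturb only $(s_1,\text{stop})$, as in (ii), with $(\beta+\kappa-c)w_1=1$. Under the policy that always stops, both stopping actions score $-1$ and both `go` actions score $-\rho$. This policy is a fixed point and loses $1$.

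Now suppose $\beta<2c$, and again let $\hat P=P$. At $s_0$, the optimal action terminates with $r=\hat r=0$ and $\xi=0$. A second action leads to $s_1$ and has $r=-1$, $\hat r=-1+c\gamma w$ and $\xi=-\gamma we_-$. The only action at $s_1$ terminates and has $r=0$, $\hat r=cw$ and $\xi=we_-$.

Calibration holds. The second action has $D=0$ and scores $-1+\gamma(2c-\beta)w$. This is positive for large $w$, so the fixed point takes that action. ∎

### A.2 Proof of Theorem 3.3

**Upper bound.** The bound $2H$ suffices when $\rho_0\ge1$, so assume $\rho_0<1$.

Apply Hoeffding's inequality conditionally on the counts, with a union bound over pairs and over the at most $2^\ell$ sign vectors on states. Apply Chernoff's bound to the counts. With probability $1-O(1/N)$, every pair satisfies
$$|\hat r-r|+\|\hat P-P\|_1=O(U/\sqrt\ell),\qquad n\vee1\ge\frac{N\mu}{16\log N}. \tag{7}$$
On this event, calibration holds with $c=O(1/\log N)$. Thus $\rho\to\rho_0$, and Theorem 3.2(i) applies for large $N$.

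The sum in (4) equals $f(s_0)$, where $f=\pi^*(U+\rho\hat Pf)$ and $\|f\|_\infty=O(\ell)$. By (7), $f\le O(\sqrt\ell)\,\pi^*U+\rho\,\pi^*Pf$. Hence
$$\mathrm{SubOpt}\le O(\sqrt\ell)\sum_t\rho^t\,\mathbb E_{\pi^*}U(s_t,a_t).$$
Coverage and (7) give $\mathbb E_{\pi^*}U(s_t,a_t)^2\le16\ell^5\log N/(N\gamma^t)$. Also $U\le\ell$. For every $\nu\in[0,1/2]$, it follows that, uniformly in $t$,
$$\mathbb E_{\pi^*}U(s_t,a_t)\le N^{o(1)}(N\gamma^t)^{-\nu}.$$
The series $\sum_t(\rho\gamma^{-\nu})^t$ stays bounded if $\nu<\log\rho_0/\log\gamma$. Letting $\nu$ approach $\min\{1/2,\log\rho_0/\log\gamma\}$ proves the upper bounds.

**Lower bound for $\rho_0>\sqrt\gamma$.** Fix $z\in(\sqrt\gamma,\rho_0)$ and put $x=\gamma/z^2<1$. Let $T$ be the largest integer with $N\min\{\gamma,x\}^T\ge\ell^2$. On the ladder, let the behavior policy stop at time $t$ with unconditional probability
$$q_t=\tfrac12(1-x)x^{T-t}\quad(1\le t\le T),\qquad q_0=1-\sum_{t\ge1}q_t\ge\tfrac12.$$
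Let $\mu$ be its normalized discounted occupancy. The normalizer lies in $[1,H]$, so the coverage constant is at most $H/q_T=O(1)$.

Let $m_t=N\mu(s_t,\text{stop})$. Then $m_0=\Theta(N)$, $m_1=\Theta(Nx^T)$, and $m_{t+1}=z^2m_t$ for $t\ge1$. All these means are $\Omega(\ell^2)$, as are the expected counts of the `go` actions. With probability $1-o(1)$, the model is therefore exact and $w_t=(1+o(1))\ell/\sqrt{m_t}$ uniformly in $t$.

On this event, $w_t<\rho_0w_{t+1}$ for $1\le t<T$. By Lemma A.1 and backward induction, every fixed point stops at $s_1,\dots,s_T$. Set
$$g=\min\{1,\ \rho_0b\ell/(2\sqrt{m_1})\}.$$
Since $w_0=o(w_1)$, we have $g+bw_0<\rho_0bw_1$. The fixed point therefore also stops at $s_0$ and loses $g$.

If $\rho_0>1$, choose $z>1$. Then $m_1=\Theta(\ell^2)$ and $g=\Theta(1)$. Otherwise $z<1$ and
$$g=\Theta(z^T)=N^{-\log z/\log\gamma+o(1)}.$$
Letting $z\uparrow\rho_0$ gives the claim.

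**Lower bound for $\rho_0\le\sqrt\gamma$.** Take $T=1$, with $q_1$ a constant small enough that $m_1\le\rho_0^2m_0/16$. The same choice of $g$ again satisfies $g+bw_0<\rho_0bw_1$ with probability $1-o(1)$. Here $g=\Theta(\ell/\sqrt N)$. ∎

### A.3 Proof of Theorem 3.4

Put $d_j=1.01^{\,j-T-1}$, where $T$ is the least integer with $d_0\le h$. Build layers $j=0,\dots,T$, each consisting of $m$ paths of 100 states. The first 99 states of a path have a single action, which moves forward.

The last state of each path has a terminating action `stop`. If $j\ge1$, it also has an action `go`, which enters a uniformly random path in layer $j-1$. At $s_0$, the agent either enters a uniformly random path in layer $T$ or terminates with reward $-1/2$. All other rewards are zero.

Only the stopping actions inside layers are perturbed. In layer $j$, set
$$\sigma=\frac{\sqrt5\,d_j}{2.6(\beta+2)}\le d_j.$$
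Then $(\beta+2)\|\xi\|=d_jy$, where $2.6y$ has the chi distribution with four degrees of freedom. The optimal policy that proceeds to layer 0 meets only $\sigma\le h$.

Proceeding upward through the layers, the score of `go` depends only on lower layers. The score of `stop` is independent of those layers and has a continuous law. Almost surely there are no ties, so the fixed point is unique and deterministic inside the layers.

Define the cost of a path as $-\gamma\,\pi\bar Q$ at its first state. Let $\Delta_j$ be the average cost in layer $j$. An action entering layer $j$ satisfies $L\le\bar Q\le-\Delta_j$. By (2), a path that ends with `stop` costs
$$100\gamma^{100}\beta\|\xi\|\ge4.76\,\gamma^{100}d_jy,$$
and one that ends with `go` costs at least $\gamma^{100}\Delta_{j-1}$.

Suppose $j=0$ or $\Delta_{j-1}\ge d_j$. Since $\bar\kappa=2$, stopping scores at least $-d_jy$, so it is chosen whenever $y<1$. Each path in layer $j$ thus costs at least $\gamma^{100}d_jY$, where
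$$Y=4.76\,y\,\mathbf 1\{y<1\}+\mathbf 1\{y\ge1\}.$$
The chi density is $\frac12x^3e^{-x^2/2}$. With $t=2.6$,
$$\mathbb E[y\mathbf 1\{y<1\}]=\frac{3\int_0^te^{-x^2/2}dx-(t^3+3t)e^{-t^2/2}}{2t}>0.55,$$
$$\Pr(y\ge1)=(1+t^2/2)e^{-t^2/2}>0.149.$$
Since $\gamma^{100}>0.366$, we obtain $\gamma^{100}\mathbb EY>1.012$.

The variables $Y$ are independent and bounded. By Hoeffding's inequality, $m=O(\log T)$ paths suffice for all $T+1$ layer averages of $\gamma^{100}Y$ to exceed $1.01$ with probability at least $0.99$. Induction then gives $\Delta_j\ge d_{j+1}$ for every $j$. In particular $\Delta_T\ge1$, so the agent terminates at $s_0$. ∎

### A.4 Proof of Theorem 3.6

Put $R=e^{\zeta+1}$ and $\delta=BH^2\sqrt R\,\varepsilon$, so that $\delta\le\lambda_k/(2H^2)$. Write $v_k=V^{\pi_k}_{\lambda_k}$ and $v_k^*=V^{\pi^*}_{\lambda_k}$. Assumption 3.5 gives
$$\pi^*\le e^\zeta\pi_0,\qquad v_k^*\ge V^*-\zeta\lambda_k,\qquad v_{k+1}^*-v_k^*\le\zeta(\lambda_k-\lambda_{k+1}).$$
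We prove by induction that
$$\pi_k\le R\pi_0,\qquad v_k\ge v_k^*-\lambda_k,\qquad v_k\ge-2H. \tag{8}$$
These hold at $k=0$, because $v_0\ge-H$, $v_0^*\le H$ and $\lambda_0=2H$.

Assume (8) at step $k$. Abbreviate $\lambda=\lambda_k$, $L=L_k$ and $q=Q^{\pi_k}_\lambda$.

**Evaluation error.** If $\pi'\le R\pi_0$, Jensen's inequality gives $\pi'U\le\sqrt R\,\varepsilon$. This applies in particular to $\pi_k$. Since $G^2=\sum_t(t+1)(\gamma\hat P\pi_k)^t$, Lemma 3.1 yields
$$L\le q,\qquad \pi'L\ge\pi'q-\delta\quad\text{for all }\pi'\le R\pi_0.$$
Let
$$W=\lambda\log\big(\pi_0e^{L/\lambda}\big)=\max_{\pi'}\big(\pi'L-\lambda K^{\pi'}\big).$$
The maximum is attained by $\pi_{k+1}$. Testing it with $\pi_k$, $\pi^*$ and $\pi_0$ in turn, and using (8), gives
$$W\ge v_k-\delta,\qquad W\ge v_k^*-\gamma\lambda-\delta,\qquad W\ge1-2H-\delta. \tag{9}$$

**Density ratio.** We have $L(s,a)\le q(s,a)\le V^*(s)$. Therefore
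$$\lambda\log\frac{\pi_{k+1}}{\pi_0}=L-W\le\zeta\lambda+\gamma\lambda+\delta\le(\zeta+1)\lambda$$
on the support of $\pi_0$. This is the first part of (8).

**Improvement.** Let $v'=V^{\pi_{k+1}}_\lambda$, the fixed point of
$$\mathcal Tv=\pi_{k+1}(r+\gamma Pv)-\lambda K^{\pi_{k+1}}.$$
Since $q\ge L$, we have $\mathcal Tv_k\ge W\ge v_k-\delta$. Iterating gives $v'\ge v_k-H\delta$. Lowering the BC weight can only increase a policy's value, so
$$v_{k+1}\ge v'=\mathcal Tv'\ge W-\gamma H\delta.$$
Note that $\delta+\gamma H\delta=H\delta\le\lambda/(2H)\le1$. The third inequality in (9) now gives $v_{k+1}\ge-2H$. The second gives
$$v^*_{k+1}-v_{k+1}\le\zeta(\lambda-\lambda_{k+1})+\gamma\lambda+\frac{\lambda}{2H}\le\lambda_{k+1}.$$
The last step is equivalent to $(\zeta+1)(\lambda-\lambda_{k+1})\le\lambda/(2H)$, which holds by the choice of $\alpha$.

This completes the induction. Finally, $V^{\pi_k}\ge v_k\ge V^*-(\zeta+1)\lambda_k$. ∎

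### A.5 Proof of Theorem 3.7

Put $h=\varepsilon/\sqrt3$. Each instance has at most three actions per state and $U(s,a)=h/\sqrt{\pi_0(a|s)}$. Hence $\pi_0(U^2)\le\varepsilon^2$. Fix $\eta\in(0,1/2)$ and $z$ with $1<z<(1-\eta)\rho_0$.

**(a)** Choose constants $g,w>0$ with
$$g+bw<\min\{\gamma/4,\ (1-\eta)\rho_0bw\},$$
and let $p=h^2/w^2\le1/4$. Use a single state with the following actions.

| Action | Reward | Transition | Behavior probability |
|---|---|---|---|
| stay | $0$ | self-loop | $3/4-p$ |
| quit | $-1$ | terminates | $1/4$ |
| exit | $-g$ | terminates | $p$ |

Staying is optimal, and its discounted KL cost is at most $H\log2$. For any policy, $L(\text{exit})=-g-bw$ and $L(\text{quit})\le-1$.

Under $\pi_0$, the chance of quitting gives $L(\text{stay})\le-\gamma/4$. Under a policy that exits with probability at least $1-\eta$, Lemma A.1 gives $L(\text{stay})\le-(1-\eta)\rho_0bw$. In both cases, exiting leads the other scores by a constant $m>0$.

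By (5), the next policy's odds against exiting are at most $p^{-1}e^{-m/\lambda_0}$. This is at most $\eta$ if $c_0$ is small enough. By induction, $\mathrm{SubOpt}(\pi_k)\ge(1-\eta)g$ for all $k\ge1$.

**(b)** Take a ladder with $g=\min\{1,b/2\}$, and choose $T$ so that $hz^{T-1}\in(1/z,1]$. Set
$$\pi_0(\text{stop}|s_0)=\tfrac12,\qquad \pi_0(\text{stop}|s_{T-j})=z^{-2j}\quad(0\le j<T).$$
Then $w_{T-j}=hz^j$ for $j<T$. The KL cost of $\pi^*$ is at most the constant $\log2-\sum_{j\ge1}\log(1-z^{-2j})$.

Let $1\le j<T$, and suppose $\pi_k$ stops at $s_{T-j+1}$ with probability at least $1-\eta$. By Lemma A.1, stopping at $s_{T-j}$ leads by at least $mhz^j$, where $m=b((1-\eta)\rho_0/z-1)>0$. The odds of `go` under $\pi_{k+1}$ are therefore at most
$$z^{2j}e^{-mhz^j/\lambda_k}\le2\Big(\frac{\lambda_k}{mh}\Big)^2,$$
where we used $e^{-y}\le2/y^2$. If $c_0$ is small enough, this is at most $\eta$ for all large $k$.

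Stopping is forced at $s_T$. By induction on $j$, we have $\pi_k(\text{stop}|s_1)\ge1-\eta$ for all large $k$. For those $k$,
$$L_k(s_0,\text{go})\le-(1-\eta)\rho_0bw_1<-b\le-g-\sqrt2\,bh=L_k(s_0,\text{stop}).$$
Thus $\pi_{k+1}$ stops at $s_0$ with probability at least $1/2$ and loses at least $g/2$.

**(c)** Use one state with two terminating actions and uniform $\pi_0$. Let their rewards be $0$ and $-g$, where $g=\min\{1,\lambda_\infty\}$. The two penalties are equal and $g\le\lambda_k$. Every iterate therefore takes the second action with probability at least $1/(1+e)$. ∎

### A.6 Proofs of Lemmas

**Proof of Lemma 3.1.** Let $\iota=\hat r-r+\gamma(\hat P-P)V^\pi_\lambda$, so that $|\iota|\le cU$. Subtracting (2) from the Bellman equation gives
$$Q^\pi_\lambda-\bar Q=G(\beta u-\iota).$$
Since $\xi=D-\gamma\hat P\pi D$, we have $U\le u+\gamma\hat P\pi u$. Hence $GU\le2Gu-u$. Using $Gu\ge u$ and $\beta\ge2c$,
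$$Q^\pi_\lambda-\bar Q\ge(\beta-2c)Gu+cu\ge(\beta-c)u.$$
Adding $\psi(D)\ge\kappa u$ proves the lower bound.

For the upper bound, $D=G\xi$ gives $u\le GU$. Therefore
$$Q^\pi_\lambda-L\le\beta G^2U+(c+\bar\kappa)GU\le B\,G^2U. \qquad\blacksquare$$

**Proof of Lemma A.1.** The first two claims follow directly from (2). For the last, put $p=\pi(a'|s')$ and $w=U(s',a')$.

The vector $D(s,a)=G\xi(s,a)$ is a nonnegative combination of orthogonal vectors. The coefficient of $\xi(s',a')$ is at least $\gamma p$, so $u(s,a)\ge\gamma pw$. Also $\bar Q\le0$ and $\bar Q(s',a')\le-\beta w$. Hence
$$L(s,a)\le-b\,u(s,a)-\gamma p\beta w\le-\gamma(b+\beta)pw=-\rho_0b\,pw. \qquad\blacksquare$$
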